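# Limits of Dimension-Dependent Approximation Bounds for Max-Cut with Semidefinite Programming Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the max-cut problem with nonnegative weights on $n$ vertices, the semidefinite programming (SDP) relaxation with triangle inequalities has a worst-case ratio $\alpha+\delta_n$, where $\alpha=0.87856\cdots$ is the Goemans–Williamson constant. Xu and Zhang proved an inverse-polynomial gain over $\alpha$ for positive weights of bounded ratio, and Khot and Vishnoi proved that $\delta_n\to0$. We show that $\delta_n\le(\log n)^{-c}$ for all large $n$, where $c>0$ is an absolute constant. The bound holds for unweighted graphs, and it persists when all valid inequalities on at most $(\log n)^c$ vertices are added. Thus the ratio $\alpha+\epsilon$ is already reached on $\exp(\mathrm{poly}(1/\epsilon))$ vertices, while the Khot–Vishnoi graphs are at least doubly exponential in $1/\epsilon$. We also show that, for all large $D$, there are weighted graphs with a nearly optimal solution of rank at most $D$, satisfying the triangle inequalities, that cannot be rounded with a ratio above $\alpha+D^{-c}$. The construction uses no Unique Games instance. It is the quotient of a product of cubes by a Reed–Solomon code of high rate.

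**Key words:** max-cut, semidefinite programming relaxation, triangle inequalities, integrality gap, performance ratio.

**AMS subject classification:** 90C22, 90C27, 68W25.

## 1 Introduction

Goemans and Williamson [11] showed that a graph with nonnegative weights has a cut of weight at least $\alpha=0.87856\cdots$ times the value of its SDP relaxation. Karloff [16] showed that valid linear constraints do not improve the worst-case behavior of their rounding. Feige and Schechtman [9] showed that $\alpha$ is also the worst-case ratio of the basic relaxation itself. With the triangle inequalities added, their examples reach only about $0.891$. Khot and Vishnoi [20] closed this gap, and their result was extended to stronger relaxations in [19, 25]. Approximation within any fixed ratio above $\alpha$ is hard under the Unique Games Conjecture [17, 22], and a recent preprint [24] announces NP-hardness.

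The triangle inequalities nevertheless give a gain on instances of finite size. Xu and Zhang [26] obtained the ratio $\alpha+\Omega(1/(n^2L))$ on complete graphs with $n$ vertices whose positive weights differ by a factor of at most $L$. For graphs of degree at most $\Delta$, the gain of Feige, Karpinski and Langberg [8] was improved in [13], and then to $\Omega(1/(\Delta\log\Delta))$ by Buhai et al. [3]. For solutions of rank $D$, Chang, Ghoshal and Lee [4] obtained the gain $2^{-O(D)}$, answering a question of Avidor and Zwick [1].

How large can such a gain be? For the degree, [3] gives an answer up to logarithmic factors. For the number of vertices and for the rank, the known limitations are weak. To reach $\alpha+\epsilon$, the construction of [20] needs a Unique Games instance with exponentially many labels in $1/\epsilon$, and then a cube with one coordinate for each label. Short codes [2, 15] replace the cube by a Reed–Muller code, but the number of labels remains exponential and the degree of the code grows as $\epsilon\to0$. To our knowledge, no example with $\exp(\mathrm{poly}(1/\epsilon))$ vertices was known, nor one with a solution of rank $\mathrm{poly}(1/\epsilon)$.

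This paper gives examples with both properties. In Section 2 we define the graphs. In Section 3 we construct an SDP solution of low rank that satisfies every valid inequality on a prescribed number of vertices. In Section 4 we bound the weight of every cut. In Section 5 we conclude that, for an absolute constant $c>0$ and all large $n$ and $D$, the worst-case ratio of the relaxation is at most $\alpha+(\log n)^{-c}$ on $n$ vertices and at most $\alpha+D^{-c}$ for solutions of rank at most $D$. This remains true with all valid inequalities on $(\log n)^c$, respectively $D^c$, vertices. These are upper bounds only. We do not determine the true order of the gain, and our exponent $c$ is very small.

The idea is as follows. On the noisy cube, the only cuts that do substantially better than $\alpha$ times the SDP value are those with an influential coordinate. In [20] such cuts are destroyed by additional noise, which also lowers the SDP value. Making this loss small is what forces exponentially many labels. We use no additional noise. A vertex consists of many cubes, an edge changes only one of them, and we identify vertices whose coordinates differ by a shift from a linear code. Because the code has high rate, singling out a coordinate in one cube requires information from almost all the others, and the edges do not preserve this information. Because the code has large distance, at most one shift matters for any pair of vertices, and the valid inequalities of the cube survive.

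Quotients of cubes and tensor embeddings appear in [6, 18, 20]. Lemma 3.1 is a weak form of the theorem of Friedgut, Kalai and Naor [10]. Lemma 3.2 uses a truncation familiar from the theory of limited independence; see [12]. Mixing with the identity to repair a nearly feasible solution is used in [25]. Lemma 4.1 is a version of Majority is Stablest [22] with polynomial error. Such an error term, for ordinary influences, is due to Eldan, Mikulincer and Raghavendra [7], and our proof follows the method of De, Mossel and Neeman [5, 21]. The new ingredients are the quotient itself and its analysis in Lemmas 3.2 and 4.2.

Throughout, we fix $\rho\in(0,1)$ and put $\beta=(1-\rho)/(1+\rho)$. In Sections 2–4, the letters $C,c$ denote positive constants that depend only on $\rho$ and may change from line to line. For $f:\{-1,1\}^N\to\Re$ we write $f=\sum_S\hat f(S)\chi_S$ for the Fourier expansion. The operator $T_\rho$ multiplies $\chi_S$ by $\rho^{|S|}$. A pair $(y,y')$ is $\rho$-correlated if the pairs $(y_a,y'_a)$ are independent, with uniform marginals and $\mathbb E\,y_ay_a'=\rho$. For such a pair we use the hypercontractive inequality (see [23])

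$$\mathbb E[f(y)g(y')]\le\|f\|_{1+\rho}\,\|g\|_{1+\rho}.\tag{1.1}$$

## 2 The relaxations and the graph

For nonnegative weights $w_{uv}$, the max-cut problem is

$$\begin{array}{lll}(MC)&\text{maximize}&\frac12\sum_{u<v}w_{uv}(1-x_ux_v)\\&\text{subject to}&x\in\{-1,1\}^n.\end{array}$$

A *cut matrix* is a convex combination of matrices $xx^T$ with $x$ a sign vector. For $k\ge2$ consider

$$\begin{array}{lll}(MCR_k)&\text{maximize}&\frac12\sum_{u<v}w_{uv}(1-X_{uv})\\&\text{subject to}&X\succeq0,\\&&\text{every principal submatrix of $X$ of order at most $k$ is a cut matrix.}\end{array}$$

Then $(MCR_2)$ is the basic relaxation, and $(MCR_3)$ adds the triangle inequalities. In general $(MCR_k)$ adds all valid linear inequalities on at most $k$ vertices. Optimal values are denoted by $v(\cdot)$.

Let $q$ be an even integer, sufficiently large in terms of $\rho$. Put

$$s=q^5,\qquad r=qs=q^6,\qquad p\text{ a prime with }r\le p\le2r,\qquad m=p^{21}.$$

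Let $\mathcal C\subseteq\mathbb F_p^r$ consist of the vectors $(P(1),\dots,P(r))$, where $P$ is a polynomial of degree less than $s$, and let $\Gamma=\mathcal C^\perp$. We need three facts.

- (C1) Any $s$ coordinates of a uniform $\xi\in\mathcal C$ are independent and uniform.
- (C2) A nonzero $\xi\in\mathcal C$ has fewer than $s$ zero coordinates.
- (C3) A nonzero $\gamma\in\Gamma$ has more than $s$ nonzero coordinates.

The first two follow from interpolation, and the third follows from the first.

A *block* is an element $y$ of the cube $\Omega=\{-1,1\}^{\mathbb F_p\times[m]}$. For blocks $y,z$, let $\langle y,z\rangle$ be the average of $y(b,j)z(b,j)$. An element $\tau\in\mathbb F_p$ shifts the rows: $(\tau y)(b,j)=y(b+\tau,j)$. An element $\gamma\in\mathbb F_p^r$ acts on a *tuple* $Y=(y_1,\dots,y_r)\in\Omega^r$ by $\gamma Y=(\gamma_1y_1,\dots,\gamma_ry_r)$. Define

$$K(Y,Z)=\prod_{h=1}^r\langle y_h,z_h\rangle,\qquad d(Y,Z)=\sum_{h=1}^r\bigl(1-|\langle y_h,z_h\rangle|\bigr).$$

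Each summand of $d$ is twice the normalized Hamming distance up to sign. Hence $d$ satisfies the triangle inequality. Also $|K|\le e^{-d}$.

**Definition 2.1** *A block $y$ is* regular *if*

$$\Bigl|\frac1m\sum_{j=1}^m\prod_{b\in S}y(b,j)\Bigr|\le p^{-10}$$

*for every nonempty $S\subseteq\mathbb F_p$ with $|S|\le6$. A tuple is regular if all its blocks are.*

Regularity is invariant under shifts.

**Lemma 2.2** *A uniform tuple is regular with probability at least $1-1/(2q)$. If $Y$ is regular and $0\ne\gamma\in\Gamma$, then $d(\gamma Y,Y)>s/2$.*

**Proof:** By Hoeffding's inequality, the probability of failure is at most $2r(p+1)^6e^{-p/2}$. For a regular block and $\tau\neq0$ we have $|\langle\tau y,y\rangle|\le p^{-10}$. The second claim therefore follows from (C3). □

**Definition 2.3** *The vertices of the graph $G_q$ are the $\Gamma$-orbits of regular tuples. Choose $Y\in\Omega^r$ and $h\in[r]$ uniformly, and obtain $Y'$ by replacing $y_h$ with a $(-\rho)$-correlated block. For distinct vertices $u,v$, the weight $w_{uv}$ is the probability that the unordered pair of orbits of $Y$ and $Y'$ is $\{u,v\}$.*

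The total weight is at most 1. The number $n_q$ of vertices satisfies

$$q\le n_q\le2^{rpm}\le2^{q^{139}}.\tag{2.1}$$

## 3 A feasible solution of low rank

Define

$$\Phi(Y,Z)=\sum_{\gamma\in\Gamma}K(\gamma Y,Z)=\frac1{|\Gamma|}\sum_{\gamma,\gamma'\in\Gamma}K(\gamma Y,\gamma'Z).$$

The kernel $K$ is the Gram kernel of the normalized tensors $y_1\otimes\cdots\otimes y_r$. Hence $\Phi$ is positive semidefinite, and it depends only on the two orbits. We shall prove that this long sum is determined by its largest term.

For a function $g$ on $\mathbb F_p$, put $\tilde g(\xi)=\sum_\tau g(\tau)\omega^{\xi\tau}$, where $\omega=e^{2\pi i/p}$. Orthogonality of characters gives

$$\sum_{\gamma\in\Gamma}\prod_hg_h(\gamma_h)=\mathbb E_{\xi\in\mathcal C}\prod_h\tilde g_h(\xi_h),\qquad \mathbb E_{\xi\in\mathbb F_p}|\tilde g(\xi)|^2=\sum_\tau|g(\tau)|^2.\tag{3.1}$$

We begin with a single block.

**Lemma 3.1** *Let $y,z$ be regular blocks. Put $g(\tau)=\langle\tau y,z\rangle$, $\nu=\sum_\tau g(\tau)^2$ and $\mu=\max_\tau|g(\tau)|$. Then $|\tilde g|\le1+p^{-9}$ and $\nu\le1+p^{-8}$. Moreover, for an absolute constant $c_0>0$,*

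$$\nu\le1+2p^{-8}-c_0(1-\mu)^2.\tag{3.2}$$

**Proof:** Let $\tilde y_j,\tilde z_j$ be the transforms of the $j$-th columns. Then

$$\tilde g(\xi)=\frac1{pm}\sum_j\tilde y_j(\xi)\,\overline{\tilde z_j(\xi)}.$$

By regularity, $\frac1{pm}\sum_j|\tilde y_j(\xi)|^2\le1+p^{-9}$, and the same holds for $z$. The Cauchy–Schwarz inequality gives the first claim.

Write $\mathrm{av}$ for the average over $(b,j)$. Put $\Lambda=\sum_\tau g(\tau)\,\tau y$ and $Q=\Lambda^2-\nu$. These are polynomials in the signs $(\tau y)(b,j)$. By regularity, the average of a polynomial of degree at most 6 in these signs differs from its expectation for independent uniform signs by at most $p^{-10}$ times the $\ell_1$-norm of its coefficients. We have $\sum_\tau|g(\tau)|\le p$. Thus $|\mathrm{av}\,Q|\le p^{-8}$. Since $\mathrm{av}(\Lambda z)=\nu$,

$$0\le\mathrm{av}(\Lambda-z)^2\le1-\nu+p^{-8}.$$

This proves the second claim.

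Put $\Delta=1-\nu+2p^{-8}$, so that $p^{-8}\le\Delta\le2$. The same comparison with independent signs, and Khintchine's inequality, give

$$\mathrm{av}\,Q^2\ge2\Bigl(\nu^2-\sum_\tau g(\tau)^4\Bigr)-p^{-6},\qquad \mathrm{av}\bigl[(\Lambda^2+1)Q^2\bigr]\le C.$$

Since $z^2=1$, we have $Q=(\Lambda-z)(\Lambda+z)+1-\nu$. Multiplying by $Q$ and applying the Cauchy–Schwarz inequality yields $\mathrm{av}\,Q^2\le C\sqrt\Delta$. Therefore $\nu(\nu-\mu^2)\le C\sqrt\Delta$. If $\nu\ge1/2$, it follows that

$$1-\mu\le(1-\nu)+(\nu-\mu^2)\le C\sqrt\Delta.$$

If $\nu<1/2$, then $\Delta>1/2$ and the same bound is trivial. This is (3.2). □

**Lemma 3.2** *Let $Y,Z$ be regular tuples, and let $\gamma^*\in\Gamma$ maximize $|K(\gamma Y,Z)|$. Then*

$$|\Phi(Y,Z)-K(\gamma^*Y,Z)|\le e^{-cq}.$$

**Proof:** Let $g_h,\nu_h,\mu_h$ be the quantities of Lemma 3.1 for the $h$-th blocks, and put $\varepsilon_h=1-\mu_h$. By (3.1),

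$$\Phi(Y,Z)=\mathbb E_{\xi\in\mathcal C}\prod_h\tilde g_h(\xi_h).$$

Note that $(1+p^{-9})^r\le3/2$.

**Case 1.** $\sum_h\varepsilon_h^2>r/(48q)^4=q^2/48^4$.

Split $[r]$ into $q$ groups of size $s$. Apply Hölder's inequality to the $q$ products over these groups, and use (C1) within each group. This gives

$$|\Phi(Y,Z)|\le\prod_h\|\tilde g_h\|_q\le\frac32\prod_h\nu_h^{1/q}\le2\exp\Bigl(-\frac{c_0}q\sum_h\varepsilon_h^2\Bigr),$$

where the last step is (3.2). Also $|K(\gamma^*Y,Z)|\le\prod_h\mu_h\le\exp(-\sum_h\varepsilon_h^2)$. Both quantities are exponentially small in $q$.

**Case 2.** $\sum_h\varepsilon_h^2\le r/(48q)^4$.

Let $|g_h(\tau_h)|=\mu_h$. Write $g_h=a_h+b_h$, where $a_h$ is the indicator of $\tau_h$ multiplied by the sign of $g_h(\tau_h)$ (by $+1$ if this value is zero). Put $\delta_h=(\sum_\tau b_h(\tau)^2)^{1/2}$. Then

$$\delta_h^2=1-2\mu_h+\nu_h\le2\varepsilon_h+p^{-8}.$$

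By the power mean inequality, $\sum_h\sqrt{\varepsilon_h}\le r/(48q)=s/48$. Hence $\sum_h\delta_h\le s/24$. With $\ell=s/2$ we obtain

$$\sum_{|T|=\ell}\prod_{h\in T}\delta_h\le\frac{(\ell/12)^\ell}{\ell!}\le2^{-s}.\tag{3.3}$$

For numbers $A_h,B_h$ with $|A_h|\le1$ and $|A_h+B_h|\le1+p^{-9}$, we have

$$\Bigl|\prod_h(A_h+B_h)-\sum_{|T|<\ell}\prod_{h\in T}B_h\prod_{h\notin T}A_h\Bigr|\le2\sum_{|T|=\ell}\prod_{h\in T}|B_h|.\tag{3.4}$$

To see this, expand the product and group the omitted terms according to the $\ell$ smallest elements of $T$.

Apply (3.4) to $\tilde a_h(\xi_h)$ and $\tilde b_h(\xi_h)$, and average over $\xi\in\mathcal C$. By (C1) and $\mathbb E|\tilde b_h|\le\delta_h$, the average error is at most $2^{1-s}$. Applying (3.1) to each retained term gives

$$\Bigl|\Phi(Y,Z)-\sum_{\gamma\in\Gamma}R(\gamma)\Bigr|\le2^{1-s},\qquad R(\gamma)=\sum_{|T|<\ell}\prod_{h\in T}b_h(\gamma_h)\prod_{h\notin T}a_h(\gamma_h).$$

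Call $\gamma\in\Gamma$ *close* if it differs from $(\tau_1,\dots,\tau_r)$ in fewer than $\ell$ coordinates. Then $R(\gamma)=0$ unless $\gamma$ is close, and by (C3) at most one $\gamma$ is close. Since $|b_h(\gamma_h)|\le\delta_h$, a second application of (3.3) and (3.4) gives $|R(\gamma)-K(\gamma Y,Z)|\le2^{1-s}$.

Finally, if $\tau\ne\tau_h$ then $2g_h(\tau)^2\le\nu_h$, so $|g_h(\tau)|\le3/4$. Hence $|K(\gamma Y,Z)|\le(3/4)^\ell$ whenever $\gamma$ is not close. If $\gamma^*$ is close, the error in the lemma is at most $2^{2-s}$. Otherwise every $|K(\gamma Y,Z)|$ is at most $(3/4)^\ell$, and the error is at most $2^{2-s}+2(3/4)^\ell$. □

Next we show that the dominant shifts can be removed simultaneously on a small set of vertices.

**Lemma 3.3** *(a) If $Y,Z$ are regular and $d(Y,Z)\le q$, then $|\Phi(Y,Z)-K(Y,Z)|\le q^{-4}$.*

*(b) Any set $U$ of at most $q$ vertices has representatives $(Y_u)_{u\in U}$ such that $|\Phi(Y_u,Y_v)-K(Y_u,Y_v)|\le q^{-4}$ for all $u,v\in U$.*

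**Proof:** It suffices in both cases to show, for the pair $Y,Z$ in question, that

$$d(\gamma Y,Z)>q\quad\text{for all }0\ne\gamma\in\Gamma.\tag{3.5}$$

Indeed, then either $\gamma^*=0$ or $|K(Y,Z)|\le|K(\gamma^*Y,Z)|\le e^{-q}$, and Lemma 3.2 applies.

In (a), Lemma 2.2 gives $d(\gamma Y,Z)>s/2-q>q$.

For (b), join two vertices of $U$ if they have representatives at distance at most $q$, and take a spanning tree of each component. Since $d$ is invariant under simultaneous shifts, we can choose representatives so that $d(Y_u,Y_v)\le q$ along every tree edge. Suppose that $d(\gamma Y_u,Y_v)\le q$ for some $\gamma\ne0$. Then $u$ and $v$ are in the same tree, so $d(Y_u,Y_v)\le(q-1)q$. It follows that $d(\gamma Y_u,Y_u)\le q^2<s/2$, contrary to Lemma 2.2. □

**Theorem 3.4** *For the graph $G_q$, the problem $(MCR_q)$ has a feasible solution of rank at most $q^{148}$ and value at least $\frac{1+\rho}2-\frac2q$. Moreover, $v(MCR_2)\le\frac{1+\rho}2$.*

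**Proof:** Regard $\Phi$ as a matrix indexed by the vertices, and put $\Psi=(1-\frac1q)\Phi+\frac1qI$. This matrix is positive semidefinite. By Lemma 3.3(a), its diagonal entries are within $q^{-4}$ of 1.

We use the Johnson–Lindenstrauss lemma [14] in the following form. Given $n$ vectors of norm at most 2, there are $n$ vectors in dimension $O(\delta^{-2}\log n)$ whose Gram matrix is entrywise within $\delta$ of the original one. Apply this to $\Psi$ with $\delta=q^{-4}$, and normalize the new vectors. Their Gram matrix $X$ has unit diagonal and is entrywise within $Cq^{-4}$ of $\Psi$. By (2.1), its rank is at most $q^{148}$.

Let $|U|\le q$, and take the representatives of Lemma 3.3(b). The principal submatrix of $X$ on $U$ is

$$X_U=\Bigl(1-\frac1q\Bigr)K_U+\frac1q(I+qE),$$

where $K_U=[K(Y_u,Y_v)]$, and $E$ is symmetric with zero diagonal and $|E_{uv}|\le q^{-3}$.

The matrix $K_U$ is a cut matrix. Indeed, choose a uniform coordinate independently in each of the $r$ blocks, and let $x_u$ be the product of the corresponding $r$ entries of $Y_u$. Then $\mathbb E\,x_ux_v=K(Y_u,Y_v)$.

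The matrices $I$ and $I\pm(e_ue_v^T+e_ve_u^T)$, where $u\neq v$ and $e_u$ is a unit coordinate vector, are cut matrices as well. For the latter, take independent signs except that $x_v=\pm x_u$. Since $\sum_{u<v}q|E_{uv}|\le1$, the matrix $I+qE$ is a convex combination of these. Thus $X$ is feasible.

Now take $(Y,Y')$ as in Definition 2.3. Then $d(Y,Y')\le1$ and $\mathbb EK(Y,Y')=-\rho$. Both tuples are regular with probability at least $1-1/q$. In that event, Lemma 3.3(a) shows that the corresponding entry of $X$ is within $2/q$ of $K(Y,Y')$. This includes the case of equal orbits, in which $Y'=Y$ by Lemma 2.2. Hence the value of $X$ is at least $\frac{1+\rho}2-\frac2q$.

For the last claim, the transition operator from $Y$ to $Y'$ is an average of operators $T_{-\rho}$, so its eigenvalues are at least $-\rho$. Any feasible solution of $(MCR_2)$ assigns unit vectors to the regular tuples. Extend this assignment arbitrarily to $\Omega^r$. The expected inner product of the vectors at $Y$ and $Y'$ is then at least $-\rho$. □

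## 4 Analysis of the cuts

For a function $f$ on a cube and a coordinate $a$, define the noisy influence

$$I_a(f)=\sum_{S\ni a}\rho^{|S|}\hat f(S)^2.$$

It is important below that the noise here is the fixed number $\rho$, rather than a number tending to 1. We therefore prove the version of Majority is Stablest that we need.

**Lemma 4.1** *Let $f:\{-1,1\}^N\to\{-1,1\}$ satisfy $I_a(f)\le\kappa\le1$ for all $a$. If $(y,y')$ is $(-\rho)$-correlated, then*

$$\Pr[f(y)\ne f(y')]\le\frac{\arccos(-\rho)}\pi+C\kappa^{\beta/40}.$$

**Proof:** The probability is at most $\frac12+\frac12\sum_{|S|\text{ odd}}\rho^{|S|}\hat f(S)^2$. Put $\kappa_0=\sqrt\kappa$, and let $\mathcal B$ be the set of $a$ with $\sum_{\max S=a}\hat f(S)^2>\kappa_0$. By Parseval's identity, $|\mathcal B|\le1/\kappa_0$.

Let $g$ be the odd part of $f$, averaged over the coordinates in $\mathcal B$. Then $|g|\le1$, $\mathbb Eg=0$, and $\sum_{\max S=a}\hat g(S)^2\le\kappa_0$ for every $a$. The sets that meet $\mathcal B$ contribute at most $|\mathcal B|\kappa\le\kappa_0$ to the sum above. It remains to show that

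$$\mathbb E[g\,T_\rho g]\le\frac2\pi\arcsin\rho+C\kappa_0^{\beta/20}.\tag{4.1}$$

Let $\mathcal N$ and $\phi$ be the standard normal distribution function and density. For $u=\mathcal N(t)$ and $v=\mathcal N(t')$, let $J(u,v)$ be the probability that two standard normal variables with correlation $\rho$ are at most $t$ and $t'$, respectively. Then

$$J(u,v)\ge uv,\qquad J(\tfrac12,\tfrac12)=\tfrac14+\tfrac1{2\pi}\arcsin\rho.$$

If $\psi$ is the joint density at $(t,t')$, differentiation gives

$$J_{uu}=-\frac{\rho\psi}{\phi(t)^2},\qquad J_{uv}=\frac\psi{\phi(t)\phi(t')},\qquad J_{vv}=-\frac{\rho\psi}{\phi(t')^2}.$$

Thus $J$ is concave in each variable, and

$$J_{uu}x^2+2\rho J_{uv}xx'+J_{vv}x'^2=-\rho\psi\Bigl(\frac x{\phi(t)}-\frac{x'}{\phi(t')}\Bigr)^2\le0.\tag{4.2}$$

Put $\lambda=\frac14\kappa_0^{\beta/20}$. On $[\lambda,1-\lambda]^2$, both $1/\phi(t)$ and $|t|$ are at most $C/\lambda$, and likewise for $t'$. Hence the second and third derivatives of $J$ are bounded there by $C\lambda^{-4}$.

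Let $F=\frac12+(\frac12-\lambda)g$, and now let $(y,y')$ be $\rho$-correlated. Write

$$F_a=\mathbb E[F(y)\mid y_1,\dots,y_a]=F_{a-1}+y_ax_a,$$

where $x_a$ is a function of $y_1,\dots,y_{a-1}$. Define $F_a'$ and $x_a'$ in the same way from $y'$. Then $\|x_a\|_2^2\le\kappa_0$ and $\sum_a\|x_a\|_2^2\le1$.

Let $\Delta_a$ be the expectation of $J(F_a,F_a')-J(F_{a-1},F'_{a-1})$ given the first $a-1$ coordinates of $y$ and $y'$. Put $\theta=\kappa_0^{1/4}$. If $|x_a|,|x_a'|\le\theta$, then Taylor's formula and (4.2) give

$$\Delta_a\le C\lambda^{-4}\theta\,(x_a^2+x_a'^2).$$

In every case, the increment of $J$ is the sum of two increments in a single variable and a mixed second difference. The first two have nonpositive expectation by concavity. Hence

$$\Delta_a\le C\lambda^{-4}|x_a||x_a'|.$$

By (1.1), Hölder's inequality and Markov's inequality,

$$\mathbb E\bigl[|x_a|\,1_{\{|x_a|>\theta\}}\,|x_a'|\bigr]\le\|x_a\|_2^2\,\Pr[|x_a|>\theta]^{\beta/2}\le\kappa_0^{\beta/4}\|x_a\|_2^2.$$

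The same bound holds with $x_a$ and $x'_a$ exchanged. Summing over $a$, we obtain

$$\frac14+\Bigl(\frac12-\lambda\Bigr)^2\mathbb E[g\,T_\rho g]=\mathbb E[F(y)F(y')]\le\mathbb EJ(F(y),F(y'))\le J(\tfrac12,\tfrac12)+C\lambda^{-4}\kappa_0^{\beta/4}.$$

This proves (4.1). □

Now let $f:\Omega^r\to\{-1,1\}$. For $h\in[r]$, fixing all blocks of $Y$ except $y_h$ gives a function on $\Omega$. Denote its noisy influences by $I_{h,a}(Y)$, where $a\in\mathbb F_p\times[m]$. They do not depend on $y_h$. The following lemma is where the high rate of $\Gamma$ is used.

**Lemma 4.2** *Suppose that $f$ is $\Gamma$-invariant. For uniform $h$ and $Y$, and for $0<\kappa\le1$,*

$$\Pr\bigl[\max_aI_{h,a}(Y)>\kappa\bigr]\le C\kappa^{-5/3}q^{-\beta/3}.$$

**Proof:** Index the Fourier expansion of $f$ by $S=(S_1,\dots,S_r)$. Let $\mathbb E_h$ denote averaging over the block $y_h$, and let $T^{(h)}$ denote $T_\rho$ acting on that block. Put

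$$G_{h,a}=\sum_{S:\,a\in S_h}\rho^{|S_h|/2}\hat f(S)\chi_S,\qquad H_{h,a}=1_{\{I_{h,a}>\kappa\}}.$$

Then $\mathbb E_hG_{h,a}^2=I_{h,a}$. Also $|G_{h,a}|\le1$, because $G_{h,a}$ is a noise operator applied to half the difference of two values of $f$.

Let $C_1=\max\{1,\sup_{k\ge1}k\rho^{k/2}\}$ and $M=C_1/\kappa$. For every $h$ and $Y$,

$$\sum_aI_{h,a}\le C_1,\qquad\sum_aH_{h,a}\le M.\tag{4.3}$$

For families of functions indexed by $(h,a)$, we use the inner product

$$[U,V]=\frac1r\sum_{h,a}\mathbb E[U_{h,a}V_{h,a}].$$

Let $A=\frac1r\sum_lT^{(l)}$, acting on each member of a family, and let $HG$ be the family $(H_{h,a}G_{h,a})$. Put

$$W=[HG,HG]=[HG,G],\qquad Z=[HG,A(HG)].$$

Since $W=\frac1r\sum_{h,a}\mathbb E[H_{h,a}I_{h,a}]$, we have $W\le C_1$, and the probability in the lemma is at most $W/\kappa$. We estimate $W$ in three steps.

**Step 1.** *We have $W^3\le C_1^2Z$.*

The operator $A$ is positive definite, with eigenvalue $\lambda_S=\frac1r\sum_h\rho^{|S_h|}$ on $\chi_S$. By the Cauchy–Schwarz inequality,

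$$\frac1r\sum_h|S_h|\rho^{|S_h|}\le\frac{C_1}r\sum_h\rho^{|S_h|/2}\le C_1\sqrt{\lambda_S}.$$

Hence $[G,A^{-1/2}G]\le C_1$. Two more applications of the Cauchy–Schwarz inequality give

$$W^2\le[G,A^{-1/2}G]\,[HG,A^{1/2}(HG)]\le C_1\sqrt{WZ}.$$

**Step 2.** *We have*

$$\frac1{r^2}\sum_{h\ne l}\sum_a\mathbb E(\mathbb E_lH_{h,a})^2\le\frac{2M^2}q.\tag{4.4}$$

Fix $h$ and a column $j$. Put $F_j(Y,b)=H_{h,(b,j)}(Y)$, and use the norm $\|F\|^2=\sum_b\mathbb EF(Y,b)^2$, with absolute values for complex functions. Let $\tau\in\mathbb F_p^r$ act by $(Y,b)\mapsto(\tau Y,b-\tau_h)$. The invariance of $f$ gives

$$I_{h,(b,j)}(\gamma Y)=I_{h,(b+\gamma_h,j)}(Y)\qquad(\gamma\in\Gamma).$$

Thus $F_j$ is invariant under $\Gamma$.

Decompose $F_j$ orthogonally into components $F_{j,\xi}$ on which $\tau$ acts by the factor $\omega^{\xi\cdot\tau}$. Only vectors $\xi\in\Gamma^\perp=\mathcal C$ occur. For $l\ne h$, averaging over the shifts of block $l$ retains exactly the components with $\xi_l=0$. Performing this averaging before $\mathbb E_l$ does not change the result. Hence

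$$\|\mathbb E_lF_j\|^2\le\sum_{\xi_l=0}\|F_{j,\xi}\|^2.$$

By (C2),

$$\sum_{l\ne h}\|\mathbb E_lF_j\|^2\le r\|F_{j,0}\|^2+s\|F_j\|^2.$$

Since $F_j$ does not depend on $y_h$, averaging over the $h$-th coordinate of $\tau$ simply averages over $b$. Therefore

$$\|F_{j,0}\|^2\le\frac1p\,\mathbb E\Bigl(\sum_bF_j(Y,b)\Bigr)^2.$$

Summing over $j$ and using (4.3), we find that the left side of (4.4) is at most $M^2/p+Ms/r\le2M^2/q$.

**Step 3.** *We have $Z\le3M^2q^{-\beta}$.*

In the expression

$$Z=\frac1{r^2}\sum_{h,l}\sum_a\mathbb E\bigl[H_{h,a}G_{h,a}\,T^{(l)}(H_{h,a}G_{h,a})\bigr],$$

the terms with $l=h$ contribute at most $W/r\le C_1/r$. For $l\ne h$, apply (1.1) in block $l$ with the other blocks fixed. Since $|H_{h,a}G_{h,a}|\le H_{h,a}$ and $2/(1+\rho)=1+\beta$, the corresponding term is at most $\mathbb E(\mathbb E_lH_{h,a})^{1+\beta}$. Hölder's inequality, (4.3) and (4.4) give

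$$Z\le\frac{C_1}r+M^{1-\beta}\Bigl(\frac{2M^2}q\Bigr)^\beta\le3M^2q^{-\beta}.$$

Steps 1 and 3 yield $W\le C\kappa^{-2/3}q^{-\beta/3}$. Dividing by $\kappa$ proves the lemma. □

**Theorem 4.3** *For the graph $G_q$,*

$$v(MC)\le\frac{\arccos(-\rho)}\pi+Cq^{-\beta^2/400}.$$

**Proof:** A cut defines a $\Gamma$-invariant sign function $f$ on the regular tuples. Extend it by $+1$ to the other tuples. The weight of the cut is at most $\Pr[f(Y)\ne f(Y')]$.

Condition on $h$ and on all blocks except the $h$-th. Apply Lemma 4.1 when the resulting function has all noisy influences at most $\kappa$, and use the trivial bound 1 otherwise. By Lemma 4.2,

$$\Pr[f(Y)\ne f(Y')]\le\frac{\arccos(-\rho)}\pi+C\kappa^{\beta/40}+C\kappa^{-5/3}q^{-\beta/3}.$$

Take $\kappa=q^{-\beta/10}$. □

## 5 Limits of the approximation bounds

Taking $q$ polynomially large in $k/\epsilon$ in Theorems 3.4 and 4.3, and using (2.1), we obtain the following result.

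**Theorem 5.1** *For every $\rho\in(0,1)$ there is a constant $C$ with the following property. For all $0<\epsilon<1/2$ and $k\ge3$, there is a graph with at most $\exp((k/\epsilon)^C)$ vertices, and with nonnegative weights of sum at most 1, such that*

$$v(MC)\le\frac{\arccos(-\rho)}\pi+\epsilon,\qquad\frac{1+\rho}2-\epsilon\le v(MCR_k)\le v(MCR_2)\le\frac{1+\rho}2.$$

*The lower bound on $v(MCR_k)$ is attained by a feasible solution of rank at most $(k/\epsilon)^C$.*

Recall that

$$\alpha=\min_\rho\frac{2\arccos(-\rho)}{\pi(1+\rho)},$$

and that the minimum is attained at $\rho^*=0.689\cdots$. This value gives our main conclusion.

**Theorem 5.2** *There is an absolute constant $c>0$ such that the following statements hold.*

*(a) For every sufficiently large $n$, there is a simple unweighted graph on $n$ vertices, with at least one edge, such that*

$$v(MC)\le\bigl(\alpha+(\log n)^{-c}\bigr)\,v(MCR_k)\qquad\text{for all }2\le k\le(\log n)^c.$$

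*(b) For every sufficiently large $D$, there is a graph with nonnegative weights and a matrix $X$ of rank at most $D$ that is feasible for $(MCR_k)$ for all $2\le k\le D^c$. Its value is positive and at least $(1-D^{-c})\,v(MCR_2)$, and no cut has weight greater than $\alpha+D^{-c}$ times this value.*

**Proof:** Take $\rho=\rho^*$, so that $\beta=0.184\cdots$. By Theorems 3.4 and 4.3, the maximum cut of $G_q$ is at most $\alpha+Cq^{-\beta^2/400}$ times the value of the solution $X$ of Theorem 3.4. For (b), take the largest even $q$ with $q^{148}\le D$.

For (a), take the largest even $q$ with $2^{q^{140}}\le n$. Replace every vertex of $G_q$ by $n_q^5$ copies. Join each copy of $u$ to each copy of $v\neq u$ independently with probability $w_{uv}$. Give all copies of a vertex the same SDP vector, which preserves feasibility for $(MCR_q)$.

The expected SDP value is $n_q^{10}$ times the value of $X$. By multilinearity, the expected size of any fixed cut is at most $n_q^{10}$ times the maximum cut of $G_q$. There are at most $n_q^{12}/2$ independent choices. By Hoeffding's inequality, each of these quantities deviates from its expectation by more than $n_q^9$ with probability at most $2\exp(-4n_q^6)$. There are $2^{n_q^6}$ cuts, so for some outcome none of these deviations occurs.

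For this outcome the bound on the ratio increases by at most $C/n_q\le C/q$. By (2.1), the graph has at most $n$ vertices. Add isolated vertices, each carrying a copy of an existing vector, to bring their number to $n$.

Since $\log_2n<(q+2)^{140}$ in (a) and $D<(q+2)^{148}$ in (b), any $c<\beta^2/(400\cdot148)$ works. For instance, one may take $c=10^{-7}$. □

The examples also fall within the setting of Xu and Zhang [26], who assume that all weights are positive. Adding $n^{-3}$ to the weight of every pair in (a) produces a complete graph with $L\le n^3+1$. It changes each optimal value by at most $1/n$, so the bound in (a) still holds after a slight decrease of $c$.

In summary, no rounding of the triangle-inequality relaxation can guarantee more than $\alpha+(\log n)^{-c}$ times its value on $n$ vertices, or more than $\alpha+D^{-c}$ times the value of a solution of rank $D$. This limits the relaxations $(MCR_k)$ and is not a hardness result. The exact order of the gain is not settled here. Our method cannot give a gain of order much smaller than $1/\log n$, because the majority function on a cube of dimension $N$ already has an excess of order $1/N$. It would be interesting to know whether the gain is eventually smaller than every inverse power of $\log n$.

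## References

[1] A. Avidor and U. Zwick, Rounding two and three dimensional solutions of the SDP relaxation of MAX CUT, In *Proceedings of APPROX*, 2005.

[2] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra and D. Steurer, Making the long code shorter, *SIAM Journal on Computing*, 2015 (44).

[3] R.-D. Buhai, S. Ghoshal, N. Huang, P. Kothari, E. Lee, K. Makarychev and Y. Makarychev, Optimal algorithms and hardness for Max-Cut in bounded degree graphs, arXiv:2610.27216, 2026.

[4] H.-C. Chang, S. Ghoshal and E. Lee, Max Cut with small-dimensional SDP solutions, arXiv:2604.13971, 2026.

[5] A. De, E. Mossel and J. Neeman, Majority is stablest: discrete and SoS, In *Proceedings of STOC*, 2013.

[6] N. Devanur, S. Khot, R. Saket and N. Vishnoi, Integrality gaps for sparsest cut and minimum linear arrangement problems, In *Proceedings of STOC*, 2006.

[7] R. Eldan, D. Mikulincer and P. Raghavendra, Noise stability on the Boolean hypercube via a renormalized Brownian motion, In *Proceedings of STOC*, 2023.

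[8] U. Feige, M. Karpinski and M. Langberg, Improved approximation of max-cut on graphs of bounded degree, *Journal of Algorithms*, 2002 (43): 201-219.

[9] U. Feige and G. Schechtman, On the optimality of the random hyperplane rounding technique for MAX CUT, *Random Structures and Algorithms*, 2002 (20).

[10] E. Friedgut, G. Kalai and A. Naor, Boolean functions whose Fourier transform is concentrated on the first two levels, *Advances in Applied Mathematics*, 2002 (29).

[11] M.X. Goemans and D.P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, *Journal of the ACM*, 1995 (42): 1115-1145.

[12] P. Gopalan, D. Kane and R. Meka, Pseudorandomness via the discrete Fourier transform, *SIAM Journal on Computing*, 2018 (47).

[13] J.-T. Hsieh and P. Kothari, Approximating Max-Cut on bounded degree graphs: tighter analysis of the FKL algorithm, arXiv:2206.09204, 2022.

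[14] W.B. Johnson and J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, *Contemporary Mathematics*, 1984 (26).

[15] D. Kane and R. Meka, A PRG for Lipschitz functions of polynomials with applications to sparsest cut, In *Proceedings of STOC*, 2013.

[16] H. Karloff, How good is the Goemans-Williamson MAX CUT algorithm? *SIAM Journal on Computing*, 1999 (29): 336-350.

[17] S. Khot, G. Kindler, E. Mossel and R. O'Donnell, Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 2007 (37): 319-357.

[18] S. Khot and A. Naor, Nonembeddability theorems via Fourier analysis, *Mathematische Annalen*, 2006 (334).

[19] S. Khot and R. Saket, SDP integrality gaps with local $\ell_1$-embeddability, In *Proceedings of FOCS*, 2009.

[20] S. Khot and N. Vishnoi, The Unique Games Conjecture, integrality gap for cut problems and embeddability of negative-type metrics into $\ell_1$, *Journal of the ACM*, 2015 (62).

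[21] E. Mossel and J. Neeman, Robust optimality of Gaussian noise stability, *Journal of the European Mathematical Society*, 2015 (17).

[22] E. Mossel, R. O'Donnell and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, *Annals of Mathematics*, 2010 (171).

[23] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[24] OpenAI, A direct proof of optimal Max-Cut hardness, *Preprint*, 2026.

[25] P. Raghavendra and D. Steurer, Integrality gaps for strong SDP relaxations of Unique Games, In *Proceedings of FOCS*, 2009.

[26] D. Xu and S. Zhang, Approximation bounds for quadratic maximization with semidefinite programming relaxation, *Manuscript*, December 2002.
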